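# Sharp overlap bounds for the consensus finite-element Kalman filter in three dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The consensus finite-element Kalman filter of Battistelli, Chisci, Forti, Selleri and Pelosi uses a time discretization that is zero-stable when a parallel Schwarz iteration on the mass matrix converges. This paper determines, to within one layer of elements, the overlap that guarantees this condition for linear elements with the consistent mass matrix on arbitrary tetrahedral meshes. With at most $N\ge4$ processing nodes, $\lfloor\log_9(2N+1)\rfloor+2$ layers always suffice, while $\lfloor\log_9(2N+1)\rfloor$ layers do not. The lower bound comes from meshes of a cube with thin elements. On the examples with an even number of layers, the prediction diverges as the number of consensus steps grows, for every value of the relaxation parameter that was proposed as a remedy.

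## I. Introduction

A sensor network can monitor a diffusive field without a fusion center if each processing node estimates the field on one subdomain and trades boundary values with its neighbors. In [1], this idea is realized by local finite element (FE) Kalman filters coupled through parallel Schwarz consensus. The consensus steps also serve as time steps, and the resulting scheme is proved to be zero-stable provided that

$$\rho(\tilde{\mathbf M}_D^{-1}\tilde{\mathbf M}_F)<1. \tag{1}$$

Here $\rho$ is the spectral radius, and $\tilde{\mathbf M}_D$, $\tilde{\mathbf M}_F$ are the local and coupling parts of the augmented mass matrix. Remark 1 of [1] notes that the structure of the mass matrix usually enforces (1), and asserts that a relaxed scheme can always recover stability otherwise. One may therefore hope to drop (1), at least when the subdomains overlap by a few layers of elements.

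Condition (1) is the convergence of a Schwarz iteration which, for the usual decompositions, is the restricted additive method of [2]. Its convergence is proved in [3] for M-matrices, a class that excludes consistent mass matrices. In [4], positive definite matrices are treated through a bound that decays exponentially with the overlap, with a prefactor depending on the total interface coupling. Further, [5] obtains exponential contraction for elliptic problems with two subdomains and shape-regular meshes.

As for mass matrices, their diagonally scaled condition number is at most $5$ on any tetrahedral mesh [6]. The associated $L^2$ decay factor is $(\sqrt5-1)/(\sqrt5+1)$ per layer [7], [8]. Squared norms thus shrink by about $6.85$ per layer, which suggests that $\log_{6.85}N$ layers offset the copying of data to $N$ nodes. Degenerate meshes are used in [11] to show that the $L^2$-projection is not uniformly bounded in the maximum norm. None of these works determines the overlap that (1) requires.

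The present paper makes three contributions, all for linear elements and the consistent mass matrix. First, it is proved that $\log_9N+O(1)$ layers suffice on every tetrahedral mesh. Second, for every $k$, a mesh and $(9^k-1)/2$ connected subdomains with $k$ layers of overlap are constructed for which (1) fails. Hence no fixed overlap works on all meshes, and the two bounds leave only two possible values for the threshold. Third, it is shown that on these examples, for even $k$, relaxation fails and the complete filter can be unstable. The meshes contain thin elements, and no lower bound is claimed for uniformly shape-regular families.

Section II fixes the setting. Sections III and IV give the upper and lower bounds, Section V derives the consequences for the filter, and Section VI concludes.

## II. Problem Formulation

Consider $\partial x/\partial t+\mathcal A(x)=0$ on a bounded polyhedral domain $\Omega\subset\mathbb R^d$, and its FE approximation $\mathbf M\dot{\mathbf x}+\mathbf S\mathbf x=\mathbf 0$. Forcing terms do not affect stability and are omitted. The following assumption holds throughout.

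**A1.** The mesh is simplicial and conforming, the basis functions are continuous and piecewise linear, $\mathbf M$ is the consistent (exactly integrated) mass matrix, and the stiffness matrix $\mathbf S$ is positive definite.

Vertices with an essential boundary condition carry the value $0$, and the others are called *free*. Distances between vertices are counted in mesh edges. For nodal values $\mathbf z$ and an element $K$ of volume $|K|$, let $\sigma_K=\sum_{i\in K}z_i$. Then

$$(\mathbf M\mathbf z)_i=\frac1{(d+1)(d+2)}\sum_{K\ni i}|K|\,(z_i+\sigma_K). \tag{2}$$

With $\mathbf D=\operatorname{diag}(\mathbf M)$, this gives the bounds $\frac12\mathbf D\le\mathbf M\le\frac{d+2}2\mathbf D$ of [6].

Each node $m\in\{1,\dots,N\}$ is assigned a union of elements $\Omega_m$. A vertex is *internal* to $\Omega_m$ if all elements containing it lie in $\Omega_m$. The other vertices of $\Omega_m$ form its *interface*. Every vertex is internal to some subdomain. Each free interface vertex of $\Omega_m$ is *supplied* to $m$ by one node to whose subdomain it is internal.

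Node $m$ stores the values $\mathbf x^m$ at its free internal vertices, and $\tilde{\mathbf x}=col\{\mathbf x^m\}$. The corresponding rows of $\mathbf M$ form $\tilde{\mathbf M}=\tilde{\mathbf M}_D+\tilde{\mathbf M}_F$. The block-diagonal part $\tilde{\mathbf M}_D$ acts on each node's own values, and $\tilde{\mathbf M}_F$ acts on the supplied ones. The splitting $\tilde{\mathbf S}=\tilde{\mathbf S}_D+\tilde{\mathbf S}_F$ is analogous. If $\mathbf J$ copies a global vector to the nodes, then

$$\tilde{\mathbf M}\mathbf J=\mathbf J\mathbf M,\qquad \tilde{\mathbf S}\mathbf J=\mathbf J\mathbf S. \tag{3}$$

In a sampling interval of length $T_s$, the filter of [1] performs $L$ consensus steps of length $\delta=T_s/L$:

$$\tilde{\mathbf M}_D\frac{\tilde{\mathbf x}_{\ell+1}-(2-\omega)\tilde{\mathbf x}_\ell+(1-\omega)\tilde{\mathbf x}_{\ell-1}}{\omega\delta}+\tilde{\mathbf S}_D\tilde{\mathbf x}_{\ell+1}+\tilde{\mathbf M}_F\frac{\tilde{\mathbf x}_\ell-\tilde{\mathbf x}_{\ell-1}}{\delta}+\tilde{\mathbf S}_F\tilde{\mathbf x}_\ell=\mathbf 0, \tag{4}$$

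with $\tilde{\mathbf x}_{-1}=\tilde{\mathbf x}_0$. The basic scheme has $\omega=1$, and the relaxed one has $\omega\in(0,1)$.

Let $\mathbf T=-\tilde{\mathbf M}_D^{-1}\tilde{\mathbf M}_F$, so that (1) reads $\rho(\mathbf T)<1$. By (2), block $m$ of $\mathbf T\tilde{\mathbf x}$ is found by fixing the supplied values on the interface of $\Omega_m$ and solving

$$\sum_{K\ni i}|K|\,(z_i+\sigma_K)=0\qquad\text{for all free internal } i. \tag{5}$$

The columns of $\mathbf T$ for components that are never supplied are zero. Hence any principal submatrix $\mathbf W$ that retains all supplied components has the same nonzero eigenvalues as $\mathbf T$.

The decomposition has *overlap* $k\ge1$ if, whenever node $j$ supplies vertex $i$, all vertices at distance less than $k$ from $i$ are internal to $\Omega_j$. Overlap $k$ implies every smaller overlap. The standard example is the *$k$-layer decomposition* of a vertex partition $V_1,\dots,V_N$. In it, $\Omega_m$ consists of the elements having a vertex at distance less than $k$ from $V_m$, and node $m$ supplies the vertices of $V_m$.

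The *fan-out* $\nu\le N-1$ is the largest number of nodes to which a single stored value is supplied.

The aim is to find $k^*(N)$, the least $k$ such that (1) holds for every tetrahedral mesh and every decomposition with at most $N$ nodes and overlap $k$.

## III. Sufficient Overlap

Element-by-element positivity of weighted quadratic forms is a classical tool for mass matrices [9], [10]. Here the same idea is used with exponent $8/3$ in place of $2$.

**Lemma 1.** Let $z_1,\dots,z_4$ be real numbers with sum $\sigma$, and put $g_i=|z_i|^{2/3}z_i(z_i+\sigma)$. For each $i$, let $e_i$ be any one of

$$\text{(a) } g_i,\qquad \text{(b) } 9g_i,\qquad \text{(c) } \tfrac92g_i-\tfrac94|z_i|^{8/3},\qquad \text{(d) } \tfrac{27}8|z_i|^{8/3}.$$

Then $e_1+e_2+e_3+e_4\ge0$.

*Proof:* If $\sigma=0$, all four expressions are nonnegative. Otherwise, since they are even and homogeneous, we may assume $\sigma=2$. As $\sum_i(6z_i-3)=0$, it is enough to show that each expression, evaluated at $z_i=z$, is at least $6z-3$.

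Let $z\ge0$. Expression (a) is the convex function $z^{8/3}+2z^{5/3}$, whose tangent at $1$ is $6z-3$. Expressions (b) and (c) are no smaller than (a). For (d), the weighted arithmetic-geometric mean inequality gives

$$\tfrac{27}8z^{8/3}+3=\tfrac38\,(9z^{8/3})+\tfrac58\cdot\tfrac{24}5\ge 9^{3/8}\left(\tfrac{24}5\right)^{5/8}z\ge6z,$$

because $9^3(24/5)^5>1.8\cdot10^6>6^8$.

Let $z=-t<0$. Case (d) is trivial. The same inequality with weights $\frac12,\frac13,\frac16$ gives, for $A>0$,

$$At^{8/3}+6t+3\ge6\sqrt A\;t^{5/3}.$$

The choices $A=1$, $9$ and $9/4$ prove (a), (b) and (c), respectively. ∎

Equality holds for $(z_i)=(-1,1,1,1)$ with the choices (b), (a), (a), (a). Section IV reproduces this pattern, asymptotically, across many layers. The lemma leads to the following bound.

**Theorem 1.** Let $d=3$ and let A1 hold. For every decomposition with overlap $k\ge2$ and fan-out $\nu$,

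$$\rho(\mathbf T)\le\left(\frac{\nu}{6\cdot9^{k-2}}\right)^{3/8}.$$

*Proof:* Fix a node $m$ and a solution $\mathbf z$ of (5). Let $\pi_i=\sum_{K\ni i}|K|$. Define the *level* of a vertex of $\Omega_m$ as the minimum of $k$ and its distance from the non-internal vertices. Interface vertices have level $0$, and vertices supplied by $m$ have level $k$.

Give a vertex of level $h$ the weight $\alpha_i=0$ if $h=0$, $\alpha_i=9^{h-1}$ if $1\le h<k$, and $\alpha_i=\frac92\,9^{k-2}$ if $h=k$. Multiplying (5) by $\alpha_i|z_i|^{2/3}z_i$ and summing gives

$$\sum_{K\subset\Omega_m}|K|\sum_{i\in K}\alpha_ig_{i,K}=0,\qquad g_{i,K}=|z_i|^{2/3}z_i(z_i+\sigma_K). \tag{6}$$

Non-free vertices contribute nothing, since $z_i=0$ there.

We claim that, for each $K\subset\Omega_m$,

$$\sum_{i\in K}\alpha_ig_{i,K}+\tfrac38\sum_{i\in K,\ \text{level }0}|z_i|^{8/3}-\tfrac94\,9^{k-2}\sum_{i\in K,\ \text{level }k}|z_i|^{8/3}\ge0. \tag{7}$$

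Indeed, the levels in $K$ lie in $\{h,h+1\}$ for some $0\le h<k$. After division by $9^{h-1}$, the four vertex contributions have types (d) or (b) if $h=0$, types (a) or (b) if $1\le h\le k-2$, and types (a) or (c) if $h=k-1$. Thus Lemma 1 applies.

Summing (7) with weights $|K|$ and using (6), we obtain

$$\sum_{i\text{ supplied by }m}\pi_i|z_i|^{8/3}\le\frac1{6\cdot9^{k-2}}\sum_{i\text{ supplied to }m}\pi_i|z_i|^{8/3}.$$

Now sum over $m$. Each supplied component occurs at most $\nu$ times on the right. The asserted bound therefore holds for the norm of $\mathbf W$ induced by the $\pi$-weighted $\ell^{8/3}$ norm on the supplied components, and hence for its spectral radius. ∎

For instance, three layers suffice on every tetrahedral mesh, whatever the size of the network, if no value is sent to more than $53$ nodes.

**Remark 1.** For $d\le2$, overlap $2$ always suffices, by the familiar diagonal dominance argument. Equation (5) says that $-z_i$ is $d/2$ times an average of the neighboring values, with positive weights. A nonzero maximum of $|z|$ at an internal vertex therefore forces $d=2$ and the opposite value at every neighbor. This is impossible at a vertex whose neighbors are all internal, since signs cannot alternate around a triangle. So the maximum is attained on the interface, and never at a vertex supplied by $m$. It follows that $\|\mathbf W\|_\infty<1$.

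## IV. Necessary Overlap

Fix $k\ge1$ and put

$$N_k=\frac{9^k-1}2,\qquad \rho_k=\frac8{5+3\cdot9^{-k}}\ge\frac32.$$

We first build an abstract, locally tree-like arrangement of tetrahedra. We then find an unstable eigenvalue, and finally realize the arrangement inside a mesh.

### A. A combinatorial model

A *line* of $\mathbb Z_4^n$ is a set of four points obtained by varying one coordinate. Given a family $H$ of lines, let $X$ be their union. A *walk* moves at each step to another point on a common line of $H$. It is *reduced* if consecutive steps use different lines. Let $\operatorname{dist}_H$ be the resulting distance.

**Lemma 2.** For every $\beta>0$ there exist $n$, a nonempty family $H$, and a coloring of $X$ with $N_k$ colors such that:

1. every point lies on at most four lines, and all but a fraction $\beta$ of $X$ lie on exactly four;
2. distinct reduced walks of length at most $k$ from the same point have distinct endpoints;
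3. distinct points of the same color are at distance at least $2k$.

*Proof:* The first step is the standard completion of a tree to a finite permutation action, cf. [12]. Consider the free product of four cyclic groups of order $4$, with generators $s_1,\dots,s_4$. A reduced word of length $l$ is a product $s_{i_1}^{b_1}\cdots s_{i_l}^{b_l}$ with $b_j\in\{1,2,3\}$ and $i_j\ne i_{j+1}$.

Let $Y_k$ consist of the $(3\cdot9^{k-1}-1)/2$ reduced words of length less than $k$ and of $3\cdot9^{k-1}$ extra points, to which we assign length $k$. Thus $|Y_k|=N_k$. For each $i$ separately, identify the extra points with the reduced words of length $k$ ending in a power of $s_i$. Right multiplication by $s_i$ then permutes $Y_k$ in cycles of size four, and lengths within a cycle differ by at most one.

Starting from the empty word $o$, a reduced word increases the length during its first $k$ steps and needs at least $k$ more to return. So no reduced word of length $1,\dots,2k-1$ fixes $o$. Let $G$ be the finite group generated by the $s_i$ acting on the disjoint union of $Y_k$ and $Y_{k+1}$. No reduced word of length $1,\dots,2k+1$ is the identity of $G$.

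Next, let $n$ be a multiple of $4$. For $t\equiv i\pmod4$, choose $h_t=g_ts_ig_t^{-1}$, where $g_1,\dots,g_n$ are independent and uniform in $G$. For $a\in\mathbb Z_4^n$, set

$$f_t(a)=h_{t-1}^{a_{t-1}}\cdots h_1^{a_1},\qquad f=f_{n+1}.$$

Adding $b$ to $a_t$ multiplies $f(a)$ on the right by $f_t(a)^{-1}h_t^bf_t(a)$.

Let $\tau_i(a)$ be the least $t\equiv i\pmod4$ with $f_t(a)^{-1}h_tf_t(a)=s_i$, if one exists. Whether $\tau_i(a)=t$ depends only on $a_1,\dots,a_{t-1}$. Hence $\tau_i$ is constant on the line through $a$ in direction $\tau_i(a)$, which we call an *$i$-line*. Distinct $i$-lines are disjoint, and a step along one multiplies $f$ on the right by $s_i$, $s_i^2$ or $s_i^3$. Let $H$ consist of all $i$-lines, $i=1,\dots,4$.

For fixed $a$, the event $g_t=f_t(a)$ has probability $1/|G|$ given $g_1,\dots,g_{t-1}$. The expected fraction of points on fewer than four lines is therefore at most $4(1-1/|G|)^{n/4}$. For large $n$, some choice of the $g_t$ gives property 1.

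A reduced walk multiplies $f$ by a reduced word of the same length, and is determined by its starting point and this word. Distinct reduced words of length at most $k$ are distinct in $G$, which gives property 2.

Finally, color $a$ by $o\cdot f(a)^{-1}\in Y_k$. The endpoints of a walk have the same color only if its word fixes $o$. Shortest walks are reduced, so property 3 follows. ∎

### B. An unstable eigenvalue

Regard the lines of $H$ as elements of equal volume. Let the internal points of node $m$ be those at distance less than $k$ from color $m$, and let each point be supplied by the node of its color. Equation (5) then defines an iteration matrix $\mathbf T_H$.

**Lemma 3.** If $13^{2k}\beta<1$, all $N_k$ colors occur, and $\mathbf T_H$ has a real eigenvalue $\mu$ with $(-1)^k\mu\ge(1-13^{2k}\beta)\rho_k$.

*Proof:* Let $\mathbf W$ be the principal submatrix that retains, for each point of $X$, the copy stored by the node of its color. By property 3, the balls of radius $k-1$ about points of one color are disjoint and nonadjacent. Thus (5) splits into one problem for each center $u$.

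By property 2, the lines meeting the ball about $u$ form a tree rooted at $u$. Each line has one parent and three children, and the data are prescribed at depth $k$. In particular, $W_{uv}=0$ unless $\operatorname{dist}_H(u,v)=k$.

We first show that $(-1)^k\mathbf W$ is entrywise nonnegative. Normalize the volumes to one, and let $\mathbf y$ be column $u$ of the inverse of the positive definite matrix of this local problem. Then $y_u>0$. By symmetry of that matrix, $W_{uv}=-y_{v'}$ for $v$ at depth $k$ with parent $v'$.

Consider a line with parent $w$ and internal children $w_1,w_2,w_3$, and let $\sigma$ be the sum of $\mathbf y$ on it. Eliminating the descendants of $w_j$ turns its equation into $(1+c_j)y_{w_j}+\sigma=0$, where $c_j\ge0$ is a Schur complement of a positive semidefinite matrix. Therefore

$$y_w=\sigma\Big(1+\sum_j\frac1{1+c_j}\Big),$$

and each child has the sign opposite to that of its parent. This proves the sign claim.

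Call $u$ *regular* if every point within distance $k-1$ of it lies on four lines. From a regular point, every reduced word of length at most $k$ is realized by a walk, so every color is reached. By symmetry of the tree, the $12\cdot9^{k-1}$ nonzero entries in row $u$ are equal. To find their sum, take a solution with value $\phi_j$ at depth $j$. Equation (5) becomes

$$2\phi_0+3\phi_1=0,\qquad \phi_{j-1}+10\phi_j+9\phi_{j+1}=0\quad(1\le j<k).$$

With $\phi_0=1$, this gives $\phi_j=(-1)^j(5+3\cdot9^{-j})/8$. The row sum is thus $1/\phi_k=(-1)^k\rho_k$.

Consequently, the principal submatrix of $(-1)^k\mathbf W$ on the regular points is symmetric. Its row sum is $\rho_k$ at every point whose ball of radius $2k$ contains only points on four lines. Such a ball has at most $13^{2k}$ points, so there are at least $(1-13^{2k}\beta)|X|>0$ of these rows. The Rayleigh quotient of the all-ones vector is then at least $(1-13^{2k}\beta)\rho_k$.

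By the Perron–Frobenius theorem, the spectral radius of $(-1)^k\mathbf W$ is an eigenvalue and is no smaller than that of any principal submatrix. ∎

### C. Realization by a finite element mesh

Realizing a hypergraph by non-crossing cells in space is not always possible; see [13] for polygons. For the lines of $\mathbb Z_4^n$, however, there is an explicit realization with equal volumes.

**Lemma 4.** There is a map $\mathbf p:\mathbb Z_4^n\to\mathbb R^3$ under which the lines span nondegenerate tetrahedra of equal volume. Disjoint lines give disjoint tetrahedra. If two distinct lines share a point $a$, their tetrahedra lie, apart from $\mathbf p(a)$, strictly on opposite sides of a plane through $\mathbf p(a)$.

*Proof:* Take real numbers $\theta_1,\dots,\theta_n$ algebraically independent over $\mathbb Q$. Put $\mathbf u_t=(1,\theta_t,\theta_t^2)$, $\mathbf v_t=(0,1,2\theta_t)$ and $\mathbf e=(0,0,1)$. Identifying $\mathbb Z_4$ with $\{0,1,2,3\}$, define, for small $\zeta>0$,

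$$\mathbf c_t(\xi)=\xi\,\mathbf u_t+\zeta\xi^2\mathbf v_t+\zeta^2\xi^3\mathbf e,\qquad \mathbf p(a)=\sum_t\mathbf c_t(a_t).$$

Since $\det(\mathbf u_t,\mathbf v_t,\mathbf e)=1$, the Vandermonde formula gives every tetrahedron the volume $2\zeta^3$.

Consider disjoint lines through $a$ and $b$ in directions $s$ and $t$, possibly equal. Then $a_l\ne b_l$ for some $l\notin\{s,t\}$. There is a linear functional sending every $\mathbf u_l$ to $(\theta_l-\theta_s)(\theta_l-\theta_t)$. At $\zeta=0$ it is constant on each of the two convex hulls, and the two values differ by

$$\sum_{l\ne s,t}(a_l-b_l)(\theta_l-\theta_s)(\theta_l-\theta_t)\ne0.$$

The hulls therefore remain disjoint for small $\zeta$.

Consider now lines in directions $s\ne t$ through $a$. The edge vectors of the second tetrahedron at $\mathbf p(a)$ are

$$(\xi-a_t)\,\mathbf c_t'(a_t)+\zeta(\xi-a_t)^2\big(\mathbf v_t+O(\zeta)\big),\qquad \xi\ne a_t,$$

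and similarly for the first. On these vectors, the functional $\det(\mathbf c_s'(a_s),\mathbf c_t'(a_t),\cdot\,)$ has, for small $\zeta$, the sign of

$$\det(\mathbf u_s,\mathbf u_t,\mathbf v_t)=(\theta_t-\theta_s)^2.$$

On the edge vectors of the first tetrahedron it has the sign of $\det(\mathbf u_s,\mathbf u_t,\mathbf v_s)=-(\theta_t-\theta_s)^2$. Its kernel gives the separating plane. ∎

It remains to fill the space between the tetrahedra without creating shortcuts or destroying the eigenvalue. This yields the main result.

**Theorem 2.** For every $k\ge1$ and $\eta>0$, there are a conforming tetrahedral mesh of a cube and a partition of its vertices into $N_k$ connected sets such that, for the $k$-layer decomposition and the mass matrix (2), $\mathbf T$ has an eigenvalue $\mu$ with

$$(-1)^k\operatorname{Re}\mu>\rho_k-\eta.$$

The boundary conditions on the cube may be natural, essential or mixed.

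*Proof:* Take $H$ from Lemma 2, with $\beta$ so small that $13^{2k}\beta<\min\{1,\eta/\rho_k\}$. By Lemma 4 and scaling, place its tetrahedra inside the open cube. Call these tetrahedra and their vertices *active*.

*Step 1: an initial mesh.* The extension needed here is a special case of a theorem of Bing [15, Sec. I.2]. We give a direct construction, since some further properties are required.

Enlarge each active $K$ to the convex hull $\hat K$ of $K$ and six points, obtained by moving its edge midpoints slightly away from its centroid. By the strict separation in Lemma 4, the bodies $\hat K$ still meet only at common active vertices. Moreover, $K$ meets $\partial\hat K$ exactly in its four vertices. Triangulate $\hat K$, keeping $K$ as an element, by adding the six points successively and joining each to the faces visible from it.

The bodies touch at only finitely many points, so their complement in the open cube is connected. They do not fill a neighborhood of any active vertex. Hence there are pairwise disjoint, connected polygonal networks $\Lambda_m$ such that $\Lambda_m$ contains the active vertices of color $m$ and otherwise avoids the bodies.

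Any finite family of compact polyhedra in a cube is a family of subcomplexes of some triangulation of the cube [14, Ch. 2]. Apply this to the $\Lambda_m$ and to all simplices of the $\hat K$, subdivide barycentrically, and keep the elements outside the bodies. Inside each $\hat K$, return to its own triangulation, with $\partial\hat K$ subdivided as in the outer mesh. In order of increasing dimension, replace every simplex contained in neither $K$ nor $\partial\hat K$ by the cone from its barycenter over its already subdivided boundary.

The resulting mesh $\mathcal T_0$ contains all active tetrahedra, and no outer element has two active vertices. Therefore:

- (P1) Adjacent active vertices are adjacent in $H$, and a non-active element has at most three active vertices.
- (P2) Each active vertex lies in an element with no other active vertex.

*Step 2: insulation.* In one *round*, list all edges with exactly one active endpoint. Split them in a fixed order, together with the elements containing them, at a given fraction of their length from the active endpoint. Perform $k$ rounds, with fraction $\varepsilon$ in the last and $1/2$ in the others. The active tetrahedra are untouched, and the combinatorial structure does not depend on $\varepsilon$.

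For a vertex $w$ created in a round, let $\psi(w)$ be the active endpoint of the edge it splits. Put $\psi(u)=u$ for active $u$. Any element of an earlier mesh that contains $w$ has $\psi(w)$ as a vertex. This has two consequences:

- (P3) Where defined, $\psi$ sends adjacent vertices to equal or adjacent points of $H$.
- (P4) $\psi$ is defined at every vertex within distance $k$ of an active vertex.

Property (P3) follows from (P1). For (P4), send the vertices created in a given round to their active endpoints and fix all others. This maps paths in the new mesh to paths, no longer, in the preceding mesh. After the round, the first non-active vertex on any path leaving the active set is newly created, and so is sent to an active vertex. Each round thus increases by at least one the distance from the active set to every older non-active vertex. This proves (P4).

*Step 3: the partition.* Give $w$ the color of $\psi(w)$ wherever $\psi$ is defined. Give color $m$ to the other vertices on $\Lambda_m$. Then color the remaining vertices one at a time, each with the color of an already colored neighbor. Each created vertex $w$ is joined to $\psi(w)$ along a segment on whose vertices $\psi$ is constant, and all vertices on $\Lambda_m$ have color $m$. So the color classes $V_m$ are connected.

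We claim that an active vertex $u$ is internal to $\Omega_m$ exactly when its distance in $H$ from color $m$ is less than $k$. Sufficiency is immediate. For the converse, suppose this distance is at least $k$. Take an element $K'$ of the final mesh that contains $u$ and lies in the element given by (P2). By (P4), $\psi$ is defined at the vertices of $K'$, and it must equal $u$ there. By (P3) and (P4), no path of length less than $k$ from these vertices reaches $V_m$. Thus $K'\not\subset\Omega_m$, proving the claim.

*Step 4: the limit $\varepsilon\to0$.* Consider a non-active element having an active vertex. All its vertices tend to active vertices of the element from which it was cut in the last round. There are at most three of these, so its volume tends to zero.

Let $\hat{\mathbf M}=\mathbf D^{-1/2}\mathbf M\mathbf D^{-1/2}$. For active $u$ and free non-active $w$, since $M_{uw}\le M_{ww}$,

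$$0\le\hat M_{uw}\le\sqrt{M_{uw}/M_{uu}}\to0.$$

The active block of $\hat{\mathbf M}$ tends to the diagonally scaled mass matrix of $H$. Since $\frac12\mathbf I\le\hat{\mathbf M}\le\frac52\mathbf I$, along a subsequence $\hat{\mathbf M}$ tends to a positive definite matrix with no coupling between active and non-active vertices.

The iteration matrix formed from $\hat{\mathbf M}$ is diagonally similar to $\mathbf T$. It converges to a block-diagonal matrix whose active block, by Step 3, is similar to $\mathbf T_H$. Lemma 3 and continuity of eigenvalues give the assertion for some $\varepsilon>0$. ∎

**Corollary 1.** Under A1, for every $N\ge4$,

$$\lfloor\log_9(2N+1)\rfloor+1\;\le\;k^*(N)\;\le\;\lfloor\log_9(2N+1)\rfloor+2.$$

*Proof:* Let $\kappa=\lfloor\log_9(2N+1)\rfloor\ge1$. Then $N_\kappa\le N$, and Theorem 2 with $\eta=1/2$ violates (1) with overlap $\kappa$. On the other hand, $\nu<N<\frac92\,9^\kappa$. With overlap $\kappa+2$, Theorem 1 gives $\rho(\mathbf T)<(3/4)^{3/8}$. ∎

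**Remark 2.** The constants are also close. For every $k\ge2$, the supremum of $\rho(\mathbf T)$ over tetrahedral meshes and decompositions with $N_k$ nodes and overlap $k$ lies between $\rho_2=27/17>1.58$ and $(27/4)^{3/8}<2.05$. The large fan-out of the examples is unavoidable, since by Theorem 1 any violation of (1) requires $\nu\ge6\cdot9^{k-2}$.

## V. Stability Analysis

Condition (1) is stated in [1] as a sufficient one, and (4) starts from special initial data. It must therefore be checked that the eigenvalue found above affects the filter.

Recall that in [1] each consensus step updates the covariance of node $m$ by

$$\mathbf P^m\leftarrow\gamma^2\mathbf A^m\mathbf P^m(\mathbf A^m)^T+\mathbf Q^m.$$

Here $\gamma\ge1$ is the boosting factor, and $\mathbf A^m$ is block $m$ of $(\tilde{\mathbf M}_D+\delta\tilde{\mathbf S}_D)^{-1}\tilde{\mathbf M}_D$. At each sampling instant, the node applies a Kalman correction with output matrix $\mathbf C^m$ and noise covariance $\mathbf R^m$. The steady-state error matrix is $\mathbf E=(\mathbf I-\tilde{\mathbf L}\tilde{\mathbf C})\mathbf F_L$, where $\tilde{\mathbf L}$ and $\tilde{\mathbf C}$ collect the local gains and output matrices, and $\mathbf F_L$ maps $\tilde{\mathbf x}_0$ to $\tilde{\mathbf x}_L$ in (4).

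For even $k$ we have $\rho_k>3/2$, so Theorem 2 provides an eigenvalue with $\operatorname{Re}\mu>3/2$. Its effect is as follows.

**Theorem 3.** Let $k$ be even. Fix $T_s>0$ and an example from Theorem 2 with $\operatorname{Re}\mu>3/2$.

(i) For every positive definite stiffness matrix, every $\omega\in(0,1]$ and almost every global vector $\mathbf x$, the solution of (4) with $\tilde{\mathbf x}_0=\mathbf J\mathbf x$ satisfies

$$\limsup_{L\to\infty}\ \max_{0\le\ell\le L}\|\tilde{\mathbf x}_\ell\|^{1/L}>1+\frac\omega2.$$

(ii) Let $\omega=1$ and $\mathcal A(x)=x-\lambda\nabla^2x$, with adiabatic boundary. Let $\mathbf C^m=\mathbf I$, $\mathbf Q^m=q\mathbf I$ and $\mathbf R^m=r\mathbf I$, with fixed $q,r>0$. For every sufficiently large $L$ there is $\lambda_0>0$ such that $\rho(\mathbf E)>1$ whenever $0<\lambda<\lambda_0$ and $1\le\gamma\le\sqrt{3/2}$.

*Proof:* (i) Multiply (4) by $\delta$ and write it as $\mathbf N_2\tilde{\mathbf x}_{\ell+1}+\mathbf N_1\tilde{\mathbf x}_\ell+\mathbf N_0\tilde{\mathbf x}_{\ell-1}=\mathbf 0$. Its matrix polynomial is

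$$\mathbf N(z)=\frac{z-1}\omega\,\tilde{\mathbf M}_D\big[(z-1+\omega)\mathbf I-\omega\mathbf T\big]+\delta\,(z^2\tilde{\mathbf S}_D+z\tilde{\mathbf S}_F).$$

As $L\to\infty$, $\det\mathbf N$ has a root $z_L$ tending to $z_*=1-\omega+\omega\mu$, and $|z_*|>1+\omega/2$. Choose unit row vectors with $\mathbf w_L\mathbf N(z_L)=\mathbf 0$, and pass to a subsequence along which $\mathbf w_L\to\mathbf w$.

The scalars $y_\ell=\mathbf w_L(z_L\mathbf N_2\tilde{\mathbf x}_\ell-\mathbf N_0\tilde{\mathbf x}_{\ell-1})$ satisfy $y_{\ell+1}=z_Ly_\ell$. Using $\tilde{\mathbf x}_{-1}=\tilde{\mathbf x}_0$, $\mathbf N(1)=\delta\tilde{\mathbf S}$ and (3), we get

$$y_L=\frac{z_L^{L+1}}{1-z_L}\,\delta\,\mathbf w_L\mathbf J\mathbf S\mathbf x. \tag{8}$$

The nonzero row vector $\mathbf v=\mathbf w\tilde{\mathbf M}_D$ satisfies $\mathbf v\mathbf T=\mu\mathbf v$. It is therefore supported on supplied components. Each vertex has at most one such component, so $\mathbf v\mathbf J\ne\mathbf 0$. By (3),

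$$\mathbf w\mathbf J\mathbf M=\mathbf v(\mathbf I-\mathbf T)\mathbf J=(1-\mu)\,\mathbf v\mathbf J\ne\mathbf 0.$$

Hence $\mathbf w\mathbf J\mathbf S\ne\mathbf 0$. For $\mathbf x$ outside its kernel, (8) gives $|y_L|^{1/L}\to|z_*|$ along the subsequence. Since $|y_L|$ is bounded by a constant times $\|\tilde{\mathbf x}_L\|+\|\tilde{\mathbf x}_{L-1}\|$, the claim follows.

(ii) First take $\lambda=0$, so that $\mathbf S=\mathbf M$, and put $a=1/(1+\delta)$. Recursion (4) gives $(1+\delta)\tilde{\mathbf x}_\ell-\tilde{\mathbf x}_{\ell-1}=\delta\,\mathbf T^\ell\tilde{\mathbf x}_0$. Thus $\mathbf F_L$ has the eigenvalue

$$a^L+a\delta\mu\,\frac{\mu^L-a^L}{\mu-a},$$

whose modulus is at least $c|\mu|^L/L$ for large $L$ and some $c>0$.

Moreover, $\mathbf A^m=a\mathbf I$, so the steady-state predicted covariance is a scalar matrix $\bar p\,\mathbf I$. The corrected covariance is at most $r\mathbf I$, whence $\bar p\le\gamma^{2L}(r+Lq)$. Since $\mathbf E=\frac r{r+\bar p}\mathbf F_L$,

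$$\rho(\mathbf E)\ge\frac{c}{L\,(2+Lq/r)}\left(\frac{|\mu|}{\gamma^2}\right)^L.$$

For large $L$, this exceeds $2$ for all $\gamma\in[1,\sqrt{3/2}]$. For fixed $L$, the stabilizing Riccati solution, and hence $\mathbf E$, is continuous in $(\lambda,\gamma)$. Compactness of the range of $\gamma$ yields $\lambda_0$. ∎

**Remark 3.** Part (i) applies, for example, to the heat equation with isothermal boundary. It shows that the relaxation in Remark 1 of [1] does not always restore stability. The argument given there uses the inequality $\rho((1-\omega)\mathbf I+\omega\mathbf T)\le\max\{\omega\rho(\mathbf T),1-\omega\}$, which fails for small $\omega$ whenever $\mathbf T$ has an eigenvalue with positive real part. Part (ii) covers, for large $L$, the tuning used in the experiments of [1], where $\gamma^L$ is held fixed. It makes no claim about $\gamma>\sqrt{3/2}$.

## VI. Conclusions

For linear elements with the consistent mass matrix, the zero-stability condition of the consensus FE Kalman filter holds automatically in one and two dimensions once the overlap is two layers. On arbitrary tetrahedral meshes, the overlap that guarantees it grows like $\log_9N$, and the threshold has been located among two consecutive integers. No fixed overlap is safe on all meshes and networks, even with relaxation. A fixed overlap does suffice when the fan-out is bounded, and mass lumping removes condition (1) altogether by making $\tilde{\mathbf M}_F$ zero.

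It remains open whether a fixed overlap suffices for every fan-out on uniformly shape-regular meshes, and what the threshold is for elements of higher degree.
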